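# When Are the Primal and Dual Relative Conditions Equivalent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mirror descent converges linearly when the objective is smooth and strongly convex relative to a reference function. The dual preconditioned scheme of Maddison, Paulin, Teh, and Doucet [11] imposes the same conditions on the conjugate of the objective. We ask for which reference functions one set of conditions implies the other. For an even Legendre reference function, with no further regularity assumed, the two are equivalent if and only if the Hessian at each point is comparable to the one prescribed by the sublevel set through that point. Among polynomials, only the kernels of Lu, Freund, and Nesterov [10] qualify, up to equivalence, and for all others neither implication holds. For a self-concordant barrier on a bounded domain, the primal conditions imply the dual ones if and only if the caps of the domain shrink uniformly. This holds for balls and fails for every polytope of dimension at least two. For the exponential of the barrier, the implication always holds. We also classify separable reference functions.

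## 1 Introduction

### 1.1 Setup and results

Let $f$ be a Legendre convex function on $\mathbb R^d$ with conjugate $f^*$. We compare two first-order schemes for minimizing $f$, each built from a Legendre reference function:

$$\nabla h(x_{i+1})=\nabla h(x_i)-\tfrac1{L_h}\nabla f(x_i),\qquad\qquad x_{i+1}=x_i-\tfrac1{L_k}\nabla k(\nabla f(x_i)).\tag{1}$$

For twice differentiable functions, the first scheme converges linearly [3, 10] under the *primal conditions*

$$\mu_h\nabla^2h\preceq\nabla^2f\preceq L_h\nabla^2h.\tag{2}$$

The second, with $k$ minimized at $0$, converges linearly [11] under the *dual conditions*

$$\mu_k\nabla^2f^*\preceq\nabla^2k\preceq L_k\nabla^2f^*.\tag{3}$$

Let $\mathcal P(h)$ and $\mathcal D(k)$ be the classes of objectives that satisfy (2) and (3), respectively, for some positive constants. For quadratic $h$ and $k$ the classes coincide. Lu et al. [10] asked whether this duality has a counterpart for relative conditions. Maddison et al. [11] separated the classes by translating a power function whose Hessian vanishes at its minimizer. We ask:

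> For which reference functions is $\mathcal P(h)=\mathcal D(k)$, and for which does one class contain the other?

The question bears on the design of $k$. When $\mathcal P(h)\subseteq\mathcal D(k)$, the dual conditions can be certified without knowing anything about $f^*$.

A misplaced minimizer is not the only obstruction. Let $\beta(s)=-\log(1-s^2)$, and on the square $(-1,1)^2$ put

$$h(x)=\beta(x_1)+\beta(x_2),\qquad f(x)=h(x)+\varepsilon x_1\beta(x_2),\qquad 0<\varepsilon<\tfrac12.$$

Both functions are minimized at $0$. Since $(\beta')^2\le\beta''$ and $\beta''\ge2$, condition (2) holds with constants $1\pm2\varepsilon$. Yet along the curve $\partial_1f=1$ we have $x_1\to-1$ as $x_2\to1$, while a dual step with $k=h^*$ lowers $x_1$ by a fixed amount. So for every step size, the dual scheme leaves the domain from some starting point.

Our results are as follows.

1. **Equivalence** (Theorem 3.4). Let $h$ be even with $h(0)=0$, and let $\gamma_t$ be the gauge of $\{h\le t\}$. Then $\mathcal P(h)=\mathcal D(k)$ for some $k$ exactly when $h$ is finite and, up to constant factors,
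$$\langle\nabla^2h(x)v,v\rangle\asymp t\,\gamma_t(v)^2,\qquad t=\max\{1,h(x)\}.\tag{4}$$
There is exactly one such class for each growth type (Proposition 3.5).

2. **Polynomials** (Theorem 4.1). For a polynomial $h$ of degree $n$, either inclusion forces $\mathcal P(h)$ to be the class of $\|x\|^n/n+\|x\|^2/2$. For that kernel, (2) and (3) are equivalent.

3. **Separable functions** (Theorem 4.2). For $d\ge2$, the primal conditions imply dual ones only when $h$ is equivalent to a quadratic or is bounded on its domain. We give the exact criterion.

4. **Barriers** (Theorem 4.5). For a self-concordant barrier, the implication depends only on the shape of the domain. Exponentiating the barrier restores it on every bounded domain.

The necessity proofs multiply an affine function by a cutoff, as in the example. This tilts the gradient substantially at little cost in the Hessian. In the main argument, a normalized curvature bound $\eta$ on one shell of level sets permits a tilt of size $\sqrt\eta$. That tilt forces curvature of order at least $\sqrt\eta$ on the next shell, so the bound improves itself.

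These results have limits. They concern classes of functions, and the dual constants depend on $f$. We do not characterize equivalence for very asymmetric $h$, nor inclusion for arbitrary $h$ outside the families treated here.

Section 2 collects the convex analysis, Section 3 characterizes equivalence, and Section 4 treats the three families.

### 1.2 Related literature

Conditions (2) come from Bauschke et al. [3] and Lu et al. [10], and conditions (3) from Maddison et al. [11]. The closest earlier result is the separating example of [11]. The revised version of that paper restates it as a non-inclusion of classes (Remark 3.5 there), and designs dual reference functions for $p$-norm regression and exponential penalties.

Laude, Themelis, and Patrinos [9] showed that the conjugates of relatively smooth or relatively strongly convex functions are described by *anisotropic* inequalities; see also [15, 16]. This expresses (3) in the primal space, but does not decide when the resulting class has the form (2). The duality of uniform convexity and uniform smoothness [1] concerns moduli that depend only on $x-y$. Self-concordance is preserved by conjugation [13], but it is a property of one function and not a comparison of two. We know of no earlier classification of the kind given here.

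Several tools are borrowed. Normalizing sublevel sets by John's ellipsoid is standard in Monge–Ampère theory [6], and the regularized maximum is described in [7]. Lemma 4.3 is a barrier version of the classical comparison between caps and Macbeath regions [2]. Scale-invariant conditions on convex boundaries also arise in Hilbert geometry [4]. Finally, extremal convex functions are dense when $d\ge2$ [5, 8], so a reference function need not admit any nontrivial perturbation. Our proofs must derive the existence of perturbations from the duality hypothesis itself.

## 2 Convex analysis

We write $A\asymp B$, for numbers or positive semidefinite matrices, if $cB\preceq A\preceq CB$. The positive constants $c,C$ may change from line to line. They may depend on $d$ and on the functions under discussion, but not on the point, direction, or scale.

### 2.1 Legendre functions and relative conditions

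A closed proper convex function $h$ is *Legendre* if it is differentiable and strictly convex on $\Omega_h=\operatorname{int}(\operatorname{dom}h)\neq\emptyset$, and $\|\nabla h\|\to\infty$ at the boundary of $\Omega_h$. Then $h^*$ is Legendre, and $\nabla h:\Omega_h\to\Omega_{h^*}$ is a homeomorphism with inverse $\nabla h^*$ [14, Theorem 26.5]. We identify $h$ with its restriction to $\Omega_h$. Adding a differentiable convex function on $\Omega_h$ preserves the Legendre property. The Bregman divergence is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

**Definition 2.1.** Legendre functions $f,h$ are *equivalent*, written $f\sim h$, if $\Omega_f=\Omega_h$ and both $f-\mu h$ and $Lh-f$ are convex there for some $0<\mu\le L$. This is the same as $\mu D_h\le D_f\le LD_h$. We set

$$\mathcal P(h)=\{f:f\sim h\},\qquad\mathcal D(k)=\{f:f^*\sim k\}.$$

We say that $h$ *dualizes* if $f\sim h$ implies $f^*\sim h^*$.

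**Lemma 2.1.**

1. $\mathcal P(h)\subseteq\mathcal D(k)$ if and only if $k\sim h^*$ and $h$ dualizes.
2. $\mathcal D(k)\subseteq\mathcal P(h)$ if and only if $h\sim k^*$ and $k$ dualizes.
3. If $h$ dualizes, then so do its translates and all functions equivalent to it, and $h^*$ is finite on $\mathbb R^d$.

*Proof.* The first claim follows from $h\in\mathcal P(h)$ and transitivity. The second is the first after conjugation. For the third, translating $h$ adds a linear function to $h^*$, which does not affect equivalence. Adding a linear function to $h$ translates $h^*$, so $\Omega_{h^*}$ must be invariant under all translations. ∎

Call $h$ *normalized* if $0\in\Omega_h$, $h(0)=0$, and $\nabla h(0)=0$. This can always be arranged by translating and subtracting an affine function. In that case $k=h^*$ is also normalized, $\|x\|\le C(1+h(x))$, and

$$D_k(0,p)=h(\nabla k(p)),\qquad D_h(0,x)=k(\nabla h(x)).\tag{5}$$

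### 2.2 Hessian models and perturbations

**Definition 2.2.** A *model* for a finite convex function $k$ with locally Lipschitz gradient is a continuous field $K$ of positive definite matrices such that $\nabla^2k\asymp K$ almost everywhere.

By Fubini's theorem and continuity, the same comparison holds for the second derivative of $k$ along every line.

**Lemma 2.2.** Let $k=h^*$ have a model $K$, and put $H(x)=K(\nabla h(x))^{-1}$. Then $\nabla h$ is locally Lipschitz and $\nabla^2h\asymp H$ almost everywhere. If $f\sim h$, then $f^*\sim k$ if and only if

$$K(\nabla f(x))\asymp K(\nabla h(x))\quad\text{for all }x\in\Omega_h.\tag{6}$$

The constants in (6) depend only on those of the model and of the two equivalences.

*Proof.* The map $\nabla k$ is locally Lipschitz and locally strongly monotone. Hence so are $\nabla h$, $\nabla f$, and $\nabla f^*$, and all four maps preserve null sets. The function $f^*$ is finite because $f$ dominates $\mu h$ plus an affine function. For almost every $x$,

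$$\nabla^2f^*(\nabla f(x))=\nabla^2f(x)^{-1}\asymp\nabla^2h(x)^{-1}=\nabla^2k(\nabla h(x))\asymp K(\nabla h(x)).$$

Two Legendre functions with the same open domain and locally Lipschitz gradients are equivalent exactly when their Hessians are comparable almost everywhere. This proves the claim with (6) required almost everywhere, and both sides of (6) are continuous. ∎

For normalized $h$, let $\mathcal G_h$ be the space of differentiable $g:\Omega_h\to\mathbb R$ for which

$$\|g\|_h=|g(0)|+\|\nabla g(0)\|+\inf\{c\ge0: ch+g\text{ and }ch-g\text{ are convex}\}$$

is finite. We have $|g(x)|\le\|g\|_h(1+\|x\|+h(x))$. Convexity passes to limits, and two convex functions with a differentiable sum are both differentiable. It follows that $\mathcal G_h$ is a Banach space. If $\|g\|_h\le1/2$, then $h+g\sim h$.

## 3 Analysis of the equivalence

We first show that dualizing forces both regularity and uniform estimates.

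**Lemma 3.1 (Stability lemma).** Suppose that $h$ is normalized and dualizes. Then the Hessian $K$ of a mollification of $k=h^*$ is a model for $k$. With $H$ as in Lemma 2.2, the following hold.

1. There are $f_0\sim h$ and $\epsilon>0$ such that $K(\nabla f_0(x)+\nabla g(x))\asymp H(x)^{-1}$, uniformly over $x\in\Omega_h$ and $\|g\|_h\le\epsilon$.
2. $K(sp+q)\asymp K(p)$, uniformly over $p\in\mathbb R^d$, $s\in[\frac12,2]$, and $\|q\|\le1$.
3. $\langle K(p)p,p\rangle\le Ch(\nabla k(p))$. Consequently $\langle\nabla h(x),v\rangle^2\le Ch(x)\langle H(x)v,v\rangle$.

*Proof.* Let $U=\{g:\|g\|_h\le1/2\}$. Let $A_n$ be the set of $g\in U$ for which $(h+g)^*\sim k$ with constants $1/n$ and $n$. These sets cover $U$.

Since $k$ is finite, $h$ is superlinear. For fixed $p$, the supremum defining $(h+g)^*(p)$ may therefore be restricted to a sublevel set of $h$ that is independent of $g\in U$. So $(h+g)^*(p)$ is continuous in $g$, and each $A_n$ is closed. By Baire's theorem, some $A_n$ contains a closed ball of radius $\epsilon$ about a point $g_0$. Put $f_0=h+g_0$.

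Adding linear functions to $f_0$ shows that $k(\cdot-q)\sim k$ with constants $n^{\pm2}$ for all $\|q\|\le\epsilon$. Mollify $k$ with a kernel supported in this ball. The result is equivalent to $k$, and its Hessian satisfies $K(p+q)\asymp K(p)$ for $\|q\|\le\epsilon$. The null space of $K(p)$ is thus independent of $p$, and strict convexity makes it trivial. So $K$ is a model, and Lemma 2.2 gives claim 1.

The map $\nabla f_0$ is onto $\mathbb R^d$. Taking $g$ to be a small multiple of $f_0$ in claim 1 gives $K(sp)\asymp K(p)$ for $s$ near $1$. Claim 2 follows by iteration. Finally, (5) and claim 2 give

$$h(\nabla k(p))=D_k(0,p)\asymp\int_0^1s\langle K(sp)p,p\rangle\,ds\ge c\langle K(p)p,p\rangle.$$

The rest of claim 3 is the Cauchy–Schwarz inequality. ∎

**Definition 3.1.** Let $h$ be normalized, and let $\gamma_t(v)=\inf\{r>0:h(v/r)\le t\}$. We call $h$

- *balanced* if $h(-x)\le C(1+h(x))$ for all $x$;
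- *doubling* if $h(2x)\le C(1+h(x))$ for all $x$;
- *shell regular* if it is finite, $\nabla h$ is locally Lipschitz, and (4) holds for almost every $x$ and all $v$.

Even functions are balanced, and doubling functions are finite. By convexity,

$$\gamma_t\le\gamma_s\le(t/s)\gamma_t\qquad\text{for }0<s\le t.\tag{7}$$

**Lemma 3.2.** If $h$ is shell regular, then $h$ and $h^*$ both dualize. Moreover, there are $1<a_1\le a_2$ such that

$$a_1h(x)\le\langle\nabla h(x),x\rangle\le a_2h(x)\qquad\text{whenever }h(x)\ge1.\tag{8}$$

*Proof.* Fix $x$ with $h(x)=1$ and let $\varphi(s)=h(sx)$. Since $\gamma_{\varphi(s)}(x)=1/s$, condition (4) gives $c\le s^2\varphi''/\varphi\le C$ for almost every $s\ge1$. The function $e=s\varphi'/\varphi$ satisfies

$$se'=e-e^2+s^2\varphi''/\varphi.$$

It increases when $e^2-e<c$ and decreases when $e^2-e>C$. By strict convexity and compactness, $e(1)$ lies in a compact subset of $(1,\infty)$ that is independent of $x$. This proves (8).

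By (8), $h$ is doubling and superlinear, so $k=h^*$ is finite. At $p=\nabla h(x)$ we have $k(p)=\langle p,x\rangle-h(x)$, and hence $1+k(p)\asymp1+h(x)$. Also $\langle\nabla k(p),p\rangle\le\frac{a_1}{a_1-1}k(p)$ outside a compact set, so $k$ is doubling.

Choose a continuous family of matrices $Q(t)$, $t\ge1$, with $\langle Q(t)v,v\rangle\asymp t\gamma_t(v)^2$. One may interpolate between Hessians of $h$ taken near the levels $2^j$. By (7), $Q(s)\asymp Q(t)$ whenever $s\asymp t$. Then $Q(1+h)$ is a model for $h$, and $Q(1+k)^{-1}$ is a model for $k$.

Now let $f\sim h$, $q=\nabla f(0)$, and $f_1=D_f(\cdot,0)$. From $\mu h\le f_1\le Lh$ we get $Lk(\cdot/L)\le f_1^*\le\mu k(\cdot/\mu)$. Since $k$ is convex and doubling, $1+f_1^*(p-q)\asymp1+k(p)$. On the other hand,

$$f_1^*(\nabla f(x)-q)=D_f(0,x)\asymp D_h(0,x)=k(\nabla h(x)).$$

So $1+k(\nabla f(x))\asymp1+k(\nabla h(x))$, which gives (6). Thus $h$ dualizes. This paragraph used only the doubling of $k$ and the form of its model, so it also applies with $h$ and $k$ exchanged. ∎

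The converse is the main step.

**Lemma 3.3.** If $h$ is balanced, doubling, and dualizes, then $h$ is shell regular.

*Proof.* Take $k,K,H,f_0$ from Lemma 3.1. Since $2h\sim h$, we have $2k(\cdot/2)\sim k$, so $k$ is doubling. Throughout, $t$ ranges over $1,2,4,\dots$.

Balance and (7) give $\gamma_t(-v)\asymp\gamma_t(v)$. By John's theorem there is a Euclidean norm $|\cdot|_t\asymp\gamma_t$. Write $|\cdot|_t^*$ for its dual norm. For each $R$ there is a constant $C_R$, independent of $t$, such that

$$|x|_t\le R\ \Longrightarrow\ h(x),\ |\nabla h(x)|_t^*,\ |\nabla f_0(x)|_t^*\le C_Rt,\tag{9}$$

$$|p|_t^*\le Rt\ \Longrightarrow\ |\nabla k(p)|_t\le C_R.\tag{10}$$

Indeed, doubling bounds $h$ and $|f_0|$ by $C_Rt$ on $\{|x|_t\le R+1\}$, and convexity then bounds their gradients. For (10), the inequality $h\ge t(\gamma_t-1)$ gives $k\le t$ on $\{|p|_t^*\le ct\}$. Doubling gives $0\le k\le C_Rt$ on $\{|p|_t^*\le(R+1)t\}$, and convexity again bounds the gradient.

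Let $\eta_t$ be the largest number in $(0,1]$ such that

$$\langle H(x)v,v\rangle\ge\eta_t\,t|v|_t^2\qquad\text{for all }v\text{ and all }x\text{ with }t\le h(x)\le2t.$$

It exists because this shell is compact and $H$ is continuous and positive definite.

*Step 1: a tilt of size $\sqrt{\eta_t}$.* Fix a smooth $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $|q|_t^*\le t\sqrt{\eta_t}$, put

$$g(x)=\langle q,x\rangle\,\chi(h(x)/t).$$

Its Hessian vanishes off the shell. Almost everywhere on the shell,

$$\langle\nabla^2g\,v,v\rangle=\frac{\langle q,x\rangle}{t}\Big(\chi'\langle\nabla^2h\,v,v\rangle+\chi''\frac{\langle\nabla h,v\rangle^2}{t}\Big)+\frac{2\chi'}{t}\langle q,v\rangle\langle\nabla h,v\rangle.$$

There we have $|\langle q,x\rangle|\le Ct$. Lemma 3.1(3) gives $\langle\nabla h,v\rangle^2\le Ct\langle Hv,v\rangle$. The definition of $\eta_t$ gives $\langle q,v\rangle^2\le t^2\eta_t|v|_t^2\le t\langle Hv,v\rangle$. Since $g$ vanishes near $0$, it follows that $\|g\|_h\le C$.

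Also $\nabla g=q$ on $\{h\ge2t\}$. By Lemma 3.1(1), there is $c_1\in(0,1]$ such that

$$K(p+q)\asymp K(p)\asymp H(x)^{-1}\quad\text{if }p=\nabla f_0(x),\ \ h(x)\ge2t,\ \ |q|_t^*\le c_1t\sqrt{\eta_t}.\tag{11}$$

*Step 2: the lower bound improves itself.* Let $2t\le h(x)\le4t$, $p=\nabla f_0(x)$, and $|q|_t^*=c_1t\sqrt{\eta_t}$. By (11), followed by (9) and (10),

$$\langle K(p)q,q\rangle\le C\langle\nabla k(p+q)-\nabla k(p),q\rangle\le C|q|_t^*\le\frac{C}{t\sqrt{\eta_t}}\,(|q|_t^*)^2.$$

The inequality between the outer terms is homogeneous, so it holds for all $q$. Inverting it gives $\langle H(x)v,v\rangle\ge c\sqrt{\eta_t}\,t|v|_t^2$. Hence

$$\eta_{2t}\ge c_2\sqrt{\eta_t}$$

for a constant $c_2\in(0,1]$. By induction, $\eta_t\ge\min\{\eta_1,c_2^2\}$ for all $t$.

*Step 3: matching bounds.* By (9), we can fix $R$ so that $|\nabla f_0|_t^*<Rt$ on $\{h\le2t\}$. Let $S_t=\{p:|p|_t^*=Rt\}$. We claim that

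$$\langle K(p)p,p\rangle\asymp t\qquad\text{for }p\in S_t.\tag{12}$$

By (10) and (9), $h(\nabla k(p))\le Ct$. Lemma 3.1(3) then gives the upper bound. By (9) again, there is a constant $T>1$ such that $h(\nabla k(Tp))\ge h(\nabla k(p))+t$. Using (5) and Lemma 3.1(2),

$$t\le D_k(0,Tp)-D_k(0,p)\asymp\int_1^Ts\langle K(sp)p,p\rangle\,ds\le C\langle K(p)p,p\rangle.$$

This proves (12).

Every $p\in S_t$ equals $\nabla f_0(x)$ for some $x$ with $h(x)>2t$. By Step 2, (11) therefore holds on a ball of radius $ct$ about each point of $S_t$. If $d\ge2$, a bounded number of steps of this length joins any two points of the sphere $S_t$. So $K(p)\asymp K(q)$ for all $p,q\in S_t$. Applying (12) at $q$ and using homogeneity,

$$\langle K(p)q,q\rangle\asymp(|q|_t^*)^2/t\qquad\text{for }p\in S_t,\ q\in\mathbb R^d.\tag{13}$$

If $d=1$, this is just (12).

Finally, let $t\le h(x)\le2t$ and $p=\nabla h(x)$. Then $|p|_t^*\asymp t$, by (9) and $\langle p,x\rangle\ge t$. Lemma 3.1(2) extends (13) to this $p$, and inversion gives $\langle H(x)v,v\rangle\asymp t|v|_t^2$. On $\{h\le1\}$, condition (4) follows from compactness. ∎

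We can now characterize equivalence.

**Theorem 3.4.** Let $h$ be a normalized, balanced Legendre function.

1. $\mathcal P(h)=\mathcal D(k)$ for some $k$ if and only if $h$ is shell regular. The possible $k$ are then those with $k\sim h^*$.
2. Suppose that $h$ and $h^*$ are doubling and $h$ is not shell regular. Then for every $k$, neither of $\mathcal P(h)$ and $\mathcal D(k)$ contains the other.

**Remark 1.** In the first case, the common class inherits the closure properties of both descriptions. It is closed under sums and linear tilts, and also under infimal convolutions and translations.

**Remark 2.** For $a>1$, let $h_a(x)=(1+\|x\|^2)^{a/2}-1$ and $b=a/(a-1)$. Then $\nabla^2h_a(x)\asymp(1+\|x\|)^{a-2}I$, so $h_a$ is shell regular and $h_a^*\sim h_b$. Thus $\mathcal P(h_a)=\mathcal D(h_b)$.

Here the constants can be tracked. Suppose (2) holds with $\mu_h=1$ and $L_h=\kappa$, and $\nabla f(0)=0$. Integrating along rays shows that $(1+\|\nabla f(x)\|)/(1+\|x\|)^{a-1}$ lies in $[c_a,C_a\kappa]$. So (3) holds for $k=h_b$ with $L_k/\mu_k\le C_a\kappa^{1+|b-2|}$, independently of the dimension.

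*Proof of Theorem 3.4.* If $h$ is shell regular, Lemmas 3.2 and 2.1 give $\mathcal P(h)=\mathcal D(h^*)$. Conversely, suppose that $\mathcal P(h)=\mathcal D(k)$. Then $h$ dualizes and $k\sim h^*$. The function $2h(\cdot/2)=(2h^*)^*$ belongs to $\mathcal D(k)$, so it is equivalent to $h$. Hence $\Omega_h=\mathbb R^d$ and $h$ is doubling, and Lemma 3.3 applies.

For the second claim, Lemma 3.3 excludes $\mathcal P(h)\subseteq\mathcal D(k)$. Suppose that $\mathcal D(k)\subseteq\mathcal P(h)$, so that $k$ dualizes and $k^*\sim h$. Put $\tilde h=D_{k^*}(\cdot,0)$. Up to a constant, $\tilde h^*$ is a translate of $k$, so it dualizes. Since $\mu h\le\tilde h\le Lh$ and $h^*$ is doubling, $1+\tilde h^*\asymp1+h^*$.

Conjugating the balance inequality gives $h^*(p)\le1+h^*(-Cp)/C$. So $h^*$, and hence $\tilde h^*$, is balanced and doubling. By Lemma 3.3, $\tilde h^*$ is shell regular, and by Lemma 3.2, $\tilde h$ dualizes. Then $h\sim\tilde h$ dualizes too, and Lemma 3.3 gives a contradiction. ∎

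Shell regular functions need not be radial. By Lemma 3.2 they satisfy (8), and every even growth type of that kind occurs.

**Proposition 3.5.** Let $\phi\ge0$ be even, convex, differentiable on $\mathbb R^d$, and zero only at $0$. Suppose that $\phi$ satisfies (8). Then there is a smooth, even, shell regular $h$ with $1+h\asymp1+\phi$. Any two shell regular functions with this growth are equivalent.

*Proof.* If $1+h\asymp1+\phi$, then by (7) the gauges $\gamma_t$ of the two functions are comparable for $t\ge1$. Uniqueness then follows from (4).

For existence, let $\gamma_t$ denote the gauges of $\phi$. By (8),

$$(t/s)^{1/a_2}\le\gamma_s/\gamma_t\le(t/s)^{1/a_1}\qquad\text{for }1\le s\le t.$$

Choose Euclidean norms $N_j\asymp\gamma_{2^j}$, and independent identically distributed variables $\xi_j$ with a smooth density supported in $[2,3]$. Put

$$u_j=2^j\sqrt{1+N_j^2},\qquad F(x)=\mathbb E\max_{j\ge0}\big(u_j(x)-2^j\xi_j\big),\qquad h=F-F(0).$$

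On a bounded set only finitely many terms can attain the maximum. So $h$ is smooth and even, with positive definite Hessian.

Let $2^{J-1}<\phi(x)<2^{J+1}$ with $J$ large. For some constant $m$ we have $N_{J-m}(x)\ge4$, so the term of index $J-m$ is at least $2^{J-m}$. Terms with $j-J$ large are negative, since $N_j(x)\le1$. Terms with $j\le J$ are at most $C2^{J-(J-j)(1-1/a_1)}$. So only the indices $|j-J|\le m'$ matter, for a constant $m'$.

On this region we therefore have $F=2^JM\big((2^{-J}u_j)_{|j-J|\le m'}\big)$, where $M$ is a fixed smooth convex function. The Hessian of $M$ is bounded, and its gradient lies in the simplex. Measured in the norm $N_J$, each of these $2^{-J}u_j$ has bounded gradient and Hessian comparable to the identity. Hence $h(x)\asymp2^J$, and the chain rule gives $\langle\nabla^2h(x)v,v\rangle\asymp2^JN_J(v)^2$. This is (4). ∎

## 4 Three families of reference functions

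### 4.1 Polynomials

**Theorem 4.1.** Let $h$ be a strictly convex polynomial of degree $n$. If $h\sim\|x\|^n/n+\|x\|^2/2$, then $\mathcal P(h)=\mathcal D(k)$ for $k(p)=(1+\|p\|^2)^{n/(2n-2)}$. Otherwise, for every $k$, neither class contains the other.

*Proof.* The first claim is Remark 2. For the second, normalize $h$ and let $\varphi(s)=h(sx)$. Then

$$\varphi(1)=\int_0^1(1-s)|\varphi''(s)|\,ds,\qquad\varphi'(1)-\varphi(1)=\int_0^1s|\varphi''(s)|\,ds.$$

Both integrals are norms of $\varphi''$ on a finite-dimensional space of polynomials. So they are comparable, and they dominate $\varphi(-1)$ and $\varphi(2)$ up to constants. Thus $h$ is balanced and doubling and satisfies (8), which makes $h^*$ doubling. By Theorem 3.4, either inclusion forces $h$ to be shell regular.

For $u\ne0$, let $n(u)$ be the degree of $s\mapsto h(su)$, a positive even integer. For fixed $v\ne0$ we have $\gamma_t(v)\asymp t^{-1/n(v)}$ as $t\to\infty$. So for fixed $u$ and $v$, (4) gives

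$$\langle\nabla^2h(su)v,v\rangle\asymp s^{\,n(u)-2n(u)/n(v)}\qquad\text{as }s\to\infty.$$

The left side is a nonnegative polynomial in $s$, so its degree is even. Hence $n(v)$ divides $n(u)$. Exchanging $u$ and $v$ shows that $n(u)=n$ for all $u\ne0$.

The leading form of $h$ is therefore positive on the sphere, and $\gamma_t\asymp t^{-1/n}\|\cdot\|$ for $t\ge1$. Now (4) reads $\nabla^2h(x)\asymp(1+\|x\|)^{n-2}I$, which is the stated equivalence. ∎

### 4.2 Separable functions

**Theorem 4.2.** Let $d\ge2$, and let $h(x)=\sum_ih_i(x_i)$ with each $h_i$ a normalized Legendre function. Then $h$ dualizes if and only if one of the following holds.

1. $h\sim\|x\|^2$.
2. Each $h_i$ is bounded on its domain, and $h_i^*$ has a model $K_i$ with $K_i(sp+q)\asymp K_i(p)$ for $s\in[\frac12,2]$ and $|q|\le1$.

**Remark 3.** The function $\sum_i\big(1-\sqrt{1-x_i^2}\big)$ dualizes, with $k(p)=\sum_i\sqrt{1+p_i^2}$. The Shannon and Burg entropies, $\sum_i\cosh x_i$, and $\sum_i(x_i^4+x_i^2)$ do not. Since $\mathcal D(k)$ is closed under translations, equality of the classes occurs only in case 1.

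*Proof of Theorem 4.2.* Case 1 is the classical duality. In case 2, the domain is a bounded box, and every $f\sim h$ is bounded on it. By convexity, $\partial_if$ is bounded on $\{x_i=0\}$. Moving along the $i$th coordinate gives

$$\partial_if(x)=\theta h_i'(x_i)+O(1),\qquad\theta\in[\mu,L].$$

So (6) holds for the model $\operatorname{diag}(K_i)$, and $h$ dualizes.

Conversely, suppose that $h$ dualizes. The model from Lemma 3.1 has the form $\operatorname{diag}(K_i(p_i))$, and each $K_i$ has the stability required in case 2. Suppose that some $h_j$ is unbounded, and let $i\ne j$. Put

$$g(x)=x_i\log(1+h(x)).$$

We have $|x_i|\le C(1+h)$ and $\langle\nabla h,v\rangle^2\le Ch\langle Hv,v\rangle$. At $p=\nabla h(x)$ we also have $K_i(p_i)\le C(1+h(x))$. This follows from Lemma 3.1(3) if $|p_i|\ge1$, and from continuity otherwise. Hence $v_i^2\le C(1+h)\langle Hv,v\rangle$. These three bounds control the terms of

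$$\langle\nabla^2g\,v,v\rangle=\frac{x_i\langle\nabla^2h\,v,v\rangle}{1+h}-\frac{x_i\langle\nabla h,v\rangle^2}{(1+h)^2}+\frac{2v_i\langle\nabla h,v\rangle}{1+h},$$

so $g\in\mathcal G_h$.

Apply (6) to $h\pm\varepsilon g$, for a small fixed $\varepsilon>0$, at the points $x=se_j$. This gives

$$K_i\big(\pm\varepsilon\log(1+h_j(s))\big)\asymp K_i(0).$$

The arguments on the left cover $\mathbb R$, so $h_i\sim x_i^2$ for every $i\neq j$. In particular $h_i$ is unbounded, and the same argument gives $h_j\sim x_j^2$. ∎

### 4.3 Self-concordant barriers

Let $\beta$ be a $\nu$-self-concordant barrier, $\nu\ge1$, on a bounded open convex set $\Omega$. We place its minimizer at $0$ and take $\beta(0)=0$. Write $\|v\|_x^2=\langle\nabla^2\beta(x)v,v\rangle$, with dual norm $\|\cdot\|_x^*$. We use three standard facts [12, Sections 4.1–4.2], in which $x\in\Omega$ and $r=\|y-x\|_x$.

- (B1) If $r<1$, then $y\in\Omega$ and $(1-r)\|v\|_x\le\|v\|_y\le\|v\|_x/(1-r)$.
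- (B2) If $y\in\Omega$, then $\langle\nabla\beta(y)-\nabla\beta(x),y-x\rangle\ge r^2/(1+r)$.
- (B3) $\|\nabla\beta(x)\|_x^*\le\sqrt\nu$, and $\langle\nabla\beta(x),y-x\rangle\le\nu$ for all $y\in\overline\Omega$.

For a vector $p$, define the depth $\delta_p(y)=\max_{z\in\overline\Omega}\langle p,z-y\rangle$ and the total width $w(p)=\max_{\overline\Omega}\delta_p$. The set $\{y\in\overline\Omega:\delta_p(y)\le s\}$ is a *cap*. Let $W(p,s,q)$ be the oscillation of $\langle q,\cdot\rangle$ on this cap.

**Definition 4.1.** The caps of $\Omega$ *shrink uniformly* if there is $\tau\in(0,1)$ such that

$$W(p,\tau s,q)\le\tfrac12W(p,s,q)\qquad\text{for all }p,q\text{ and }0<s\le w(p).$$

In words, cutting a cap down to a fixed fraction of its depth halves its width in every direction.

**Lemma 4.3.** If $y\in\overline\Omega$ and $\langle\nabla\beta(x),y-x\rangle\ge-1$, then $\|y-x\|_x\le2\nu+3$. Moreover, $\|q\|_x^*\asymp W(\nabla\beta(x),1,q)$.

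*Proof.* Let $p=\nabla\beta(x)$ and $z=(x+y)/2$. By (B2) and (B3),

$$\tfrac12\|y-x\|_x-1\le\langle\nabla\beta(z)-p,z-x\rangle\le\nu+\tfrac12.$$

This proves the first claim. It applies to every point of the cap of depth $1$, so $W(p,1,q)\le C\|q\|_x^*$.

By (B1) and (B3), the ellipsoid $\{\|y-x\|_x\le1\}$ lies in the cap of depth $2\nu$. Contracting that cap by the factor $2\nu$ toward a point of depth $0$ places it inside the cap of depth $1$. Hence $2\|q\|_x^*\le2\nu W(p,1,q)$. ∎

**Lemma 4.4.** Let $(h,m)$ be either $(\beta,1)$ or $(e^\beta,e^\beta)$, and let $f\sim h$. If $\|\nabla f(x)\|_x^*\le Cm(x)$ on $\Omega$, then $f^*\sim h^*$. For $h=\beta$, the converse also holds.

*Proof.* In both cases $\nabla^2h\asymp m\nabla^2\beta$ and $\|\nabla h(x)\|_x^*\le\sqrt\nu\,m(x)$. On the ellipsoid $\{\|y-x\|_x\le1/2\}$, both $m$ and $\nabla^2h$ vary by bounded factors.

Fix $p$, put $f_s=(1-s)h+sf$ for $s\in[0,1]$, and let $x_s$ solve $\nabla f_s(x_s)=p$. A solution exists because $\Omega$ is bounded. Let $r=\|x_{s'}-x_s\|_{x_s}$. Integrating over the part of the segment $[x_s,x_{s'}]$ inside the ellipsoid at $x_s$ gives

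$$\begin{aligned}c\,m(x_s)\min\{r,r^2\}&\le\langle\nabla f_{s'}(x_{s'})-\nabla f_{s'}(x_s),x_{s'}-x_s\rangle\\&=(s-s')\langle\nabla f(x_s)-\nabla h(x_s),x_{s'}-x_s\rangle\le C|s-s'|\,m(x_s)\,r.\end{aligned}$$

So $r\le1/2$ whenever $|s-s'|$ is below a constant. After boundedly many steps we obtain $\nabla^2h(x_0)\asymp\nabla^2h(x_1)$. This is (6) for the model $K=\nabla^2h^*$.

Conversely, let $h=\beta$ and $p=\nabla f(x)$. By (6) and (B3), $(\|p\|_x^*)^2\asymp\langle\nabla^2\beta^*(p)p,p\rangle\le\nu$. ∎

**Theorem 4.5.** The barrier $\beta$ dualizes if and only if the caps of $\Omega$ shrink uniformly. The function $e^\beta$ dualizes for every bounded convex $\Omega$.

**Remark 4.** Suppose that $\partial\Omega$ is $C^2$ with positive curvature, and $\|p\|=1$. Then $W(p,s,q)\asymp s\|q^\parallel\|+\sqrt s\,\|q^\perp\|$ for $s\le w(p)$, where the components are taken relative to $p$. So the caps shrink uniformly.

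If $\partial\Omega$ contains a segment, some width stays positive as $s\to0$. Thus no self-concordant barrier on a polytope of dimension at least two dualizes. Strict convexity is not enough either, since uniform shrinking fails at an infinitely flat boundary point.

*Proof of Theorem 4.5.* First let $f\sim e^\beta$. Then $|f|\le Ce^\beta$ on $\Omega$, so $|f|\le Ce^{\beta(x)}$ on $\{\|y-x\|_x\le1/2\}$. Convexity gives $\|\nabla f(x)\|_x^*\le Ce^{\beta(x)}$, and Lemma 4.4 applies.

*Sufficiency.* Suppose that the caps shrink uniformly. Let $f\sim\beta$, fix $x$, and put $p=\nabla\beta(x)$. Define

$$x_t=\nabla\beta^*(tp),\qquad t_0=\min\{1,1/w(p)\},\qquad\alpha=\frac{\log2}{\log(1/\tau)}.$$

For $t\in[t_0,1]$, Lemma 4.3 and repeated use of Definition 4.1 give

$$\|q\|_x^*\asymp W(p,1,q)\le2t^\alpha W(p,1/t,q)\le Ct^\alpha\|q\|_{x_t}^*.$$

By (B3), $\|\dot x_t\|_{x_t}=\|p\|_{x_t}^*\le\sqrt\nu/t$. Since $0\preceq\nabla^2f\preceq L\nabla^2\beta$ almost everywhere and $\nabla^2\beta$ is continuous, we get $\|\frac{d}{dt}\nabla f(x_t)\|_{x_t}^*\le L\sqrt\nu/t$ for almost every $t$. Therefore

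$$\|\nabla f(x)-\nabla f(x_{t_0})\|_x^*\le C\int_{t_0}^1t^{\alpha-1}\,dt\le C.$$

The point $x_{t_0}$ lies in the fixed compact set $\nabla\beta^*(\{w\le1\})$, and $\|\cdot\|_x^*\le C\|\cdot\|$ by (B1). So $\|\nabla f(x)\|_x^*\le C$, and Lemma 4.4 applies.

*Necessity.* Suppose that $\beta$ dualizes. Applying Lemma 4.4 to $\beta+\varepsilon g$ shows that $\sup_x\|\nabla g(x)\|_x^*<\infty$ for each $g\in\mathcal G_\beta$. By the uniform boundedness principle,

$$\|\nabla g(x)\|_x^*\le C\|g\|_\beta\qquad\text{for all }g\in\mathcal G_\beta,\ x\in\Omega.\tag{14}$$

Take a cap of depth $s\le w(p)$ and a direction $q\ne0$. Rescale $p$ and $q$ so that $s=1$ and $W(p,1,q)=1$. Let $\ell$ be an affine function with gradient $q$ and with $0\le\ell\le1$ on the cap.

Given $T>5$, choose a smooth $\chi$ with $0\le\chi'\le1$ and $|\chi''|\le1$. We take it to vanish on $(-\infty,1]$ and to equal a constant at least $T-5$ on $[T,\infty)$. Put

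$$g=\ell\cdot\chi(-\log\delta_p).$$

This function vanishes unless $\delta_p(y)\le1/e$. At such a point, (B1) gives $\|p\|_y^*\le\delta_p(y)$. The unit ellipsoid at $y$ then lies in the cap, so $\|q\|_y^*\le1/2$. Hence

$$|\langle\nabla^2g(y)v,v\rangle|=\Big|2\chi'\frac{\langle q,v\rangle\langle p,v\rangle}{\delta_p}+\ell(\chi'+\chi'')\frac{\langle p,v\rangle^2}{\delta_p^2}\Big|\le3\|v\|_y^2.$$

Also $\delta_p(0)\ge c\,w(p)\ge c$, which bounds $g(0)$ and $\nabla g(0)$. Thus $\|g\|_\beta\le C$, independently of the cap, of $q$, and of $T$.

Let $y_\pm\in\Omega$ have depth less than $e^{-T}$, and let $x$ be their midpoint. At least one of them satisfies the hypothesis of Lemma 4.3 at $x$, so $\|y_+-y_-\|_x\le C$. Since $\nabla g(x)=\chi(T)q$, inequality (14) gives $(T-5)\langle q,y_+-y_-\rangle\le C$. Taking the supremum over $y_\pm$,

$$W(p,e^{-T},q)\le\frac{C}{T-5}.$$

For a large constant $T$ the right side is at most $1/2$, so the caps shrink uniformly with $\tau=e^{-T}$. ∎
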